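\documentclass[10pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\es}{\mathsf{e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textsc{How Much Are Many Shuffled Copies of a Discrete Distribution Worth?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

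\begin{abstract}
A learner receives $n$ observations from each of $K$ distributions on an alphabet of size $d$. Each distribution is an unknown relabeling of one unknown distribution $q$. Maillard and Talebi showed that this structure tightens confidence sets once the samples are large enough to match letters across distributions. We determine its value without any such condition. For every $d$, $n$ and $K$, we find, up to universal constants, the smallest radius of a confidence ball for $q$ in sorted $\ell_1$ distance. With $m=\min(d,n)$, the radius is $\sqrt{(d/n)\log(em/\log K)}/\log K$, capped at a constant, when $m\le K\le e^m$. For larger $K$ it is $K^{-1/(2d)}/\sqrt{dn}$ if $n\ge d$, and it stalls at $\min(1,\sqrt{d/n^3})$ if $n<d$. In particular, the number of observations needed per distribution falls from $d/\log d$ for one copy to $d^{1/3}$ for many copies, and no further. The optimal procedure matches no letters. It takes the logarithm of an averaged generating polynomial, which recovers the expected statistics of several \emph{aligned} samples from unaligned ones. Under Poisson sampling we also show that pooling the counts of all samples gives only the rate $\sqrt{d/(n\log K)}$.
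\end{abstract}

\section{Introduction}

A structural assumption linking several unknown distributions is useful to the extent that observations from one of them say something about the others. We study \emph{permutation-equivalence}: the distributions $p_1,\dots,p_K$ are obtained from a single $q$ by unknown permutations of an alphabet of size $d$. This describes agents who name the same outcomes differently, and transition laws that repeat across the states of a Markov decision process \cite{asadi}. It also describes repeated surveys of a population in which the labels are anonymized afresh each time.

Maillard and Talebi \cite{MT} asked how far this structure can shrink confidence sets. They match letters whose individual confidence intervals are compatible, and merge the samples of uniquely matched letters. With $n$ observations per distribution, their intervals reach the width $(nK)^{-1/2}$ once $n$ is large enough to separate the masses of $q$. This leaves open what can be done before separation, which on a large alphabet is the usual situation. Can many samples compensate for small ones? If so, at what exchange rate, and down to which sample size?

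We answer these questions for the object that the samples share, namely the multiset of masses of $q$. We find the minimax radius of a confidence ball for $q$ in sorted $\ell_1$ distance, for all $(d,n,K)$ and with no logarithmic slack. The answer has three features.
\begin{itemize}
\item \emph{Matching is unnecessary.} Once $K\ge\min(d,n)$, and until $K$ is exponentially large, the radius $\sqrt{d/n}$ shrinks by a factor $\log K$, up to an explicit factor at most of order $\sqrt{\log d}$.
\item \emph{Pooling is suboptimal.} Treating all $Kd$ counts as one population and deconvolving gains only $\sqrt{\log K}$. The remaining information lies in the joint behavior of the counts within a sample.
\item \emph{There is a cube-root threshold.} Given enough copies, order $d^{1/3}$ observations per copy are necessary and sufficient for constant accuracy. This is far below the $\sqrt d$ observations at which a uniform sample typically shows its first repeated letter.
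\end{itemize}

\paragraph{Related work: Sorted distributions, mixtures and orbits.}
For $K=1$, Valiant and Valiant \cite{VV} discovered that order $d/\log d$ observations suffice to learn a distribution up to relabeling. Han, Jiao and Weissman \cite{HJW} found the minimax rate in sorted $\ell_1$ distance, up to factors $n^{o(1)}$ when $d\le n^{1/3+o(1)}$; see also \cite{HS}. These results do not cover several samples, since samples with different labelings cannot be merged. Pooled counts lead to the problem of learning a population of parameters \cite{TKV,VKVK}, where the gain is the square root of a logarithm.

For a fixed number $d$ of equally weighted atoms, the exponent $1/(2d)$ appears in the deconvolution results of Hundrieser, Manole, Litskevich and Munk \cite{HMLM}, with constants depending on $d$. They pass from estimated power sums to elementary symmetric polynomials; our gain comes from passing in the opposite direction. Recovering a vector from noisy copies under a group action is studied in \cite{BBK,FSWW} for Gaussian noise, mainly for generic signals in fixed dimension. Han and Niles-Weed \cite{HNW} compare a randomly permuted vector with its i.i.d.\ counterpart. We know of no earlier determination of the joint dependence on $d$, $n$ and $K$ in the present model.

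Several of our tools have precedents. Lemma~\ref{lem:inv} is a version, with a free bandwidth, of the approximation bounds in \cite{VKVK,HS}. Lower bounds by moment matching are standard \cite{WY,HJW}. The Chebyshev pair of Appendix~\ref{app:lower} is used in \cite{DKS}, the rounding step of Lemma~\ref{lem:block} comes from Markov's moment problem \cite{KN}, and inequality~\eqref{eq:shuffle} is an elementary relative of \cite[Theorem~1.6]{HNW}.

\paragraph{Outline and contribution.}
Section~\ref{sec:setup} defines the minimax radius and Section~\ref{sec:algo} presents the procedures. Section~\ref{sec:stat} states the main result (Theorem~\ref{thm:main}), its consequences for sample sizes and confidence levels, and the cost of pooling (Theorem~\ref{thm:pool}). The proofs are in the appendices. Their two main new ingredients are an alignment lemma (Lemma~\ref{lem:align}) and a matching bound on what relabeled samples can distinguish (Lemma~\ref{lem:crowd}).

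\section{Setup and Notations: Learning the Shared Distribution}\label{sec:setup}

Let $\cX$ be an alphabet of size $d\ge2$, and let $\cP(\cX)$ be the set of distributions on $\cX$. For unknown $q\in\cP(\cX)$ and unknown permutations $\sigma_1,\dots,\sigma_K$ of $\cX$, put $p_k=q\circ\sigma_k$. The learner observes $K\ge1$ independent \emph{batches}. Batch $k$ consists of $n\ge1$ i.i.d.\ draws from $p_k$, and $N_{k,x}$ counts the occurrences of $x$ in it.

For real vectors $a,b$ of equal length, the sorted $\ell_1$ distance is
\begin{equation}\label{eq:W}
W(a,b)=\min_\sigma\|a-b\circ\sigma\|_1=\int_\R|F_a(t)-F_b(t)|\,dt,
\qquad F_a(t)=\#\{i:a_i>t\}.
\end{equation}

\begin{definition}[Minimax radius]
Let $\rho_\delta(d,n,K)$ be the infimum of those $\rho$ for which some possibly randomized estimator $\hat q$ satisfies $\Pr(W(\hat q,q)>\rho)\le\delta$ for all $q$ and all $\sigma_1,\dots,\sigma_K$. We write $\rho(d,n,K)$ when $\delta=1/4$.
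\end{definition}

\begin{remark}[The role of labels]
The other batches carry no information about $\sigma_k$, so they can help with $p_k$ only through $q$. Even if $q$ is known, the worst-case $\ell_1$ radius for the labeled vector $p_k$ remains of order $\min(1,\sqrt{d/n})$. Indeed, the usual lower bound assigns masses $(1\pm\epsilon)/d$ to pairs of letters, and all these distributions are permutations of one another. The worst-case benefit of the structure therefore concerns $q$.
\end{remark}

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. Logarithms are natural. We write $(n)_j=n(n-1)\cdots(n-j+1)$, and $\es_j$ for the $j$-th elementary symmetric polynomial.

\paragraph{Poisson counts and tail profiles.}
Put $m=\min(d,n)$, $\nu=n/20$ and $K_0=\min(K,\lfloor e^m\rfloor)$. For each $k\le K_0$, draw an independent $\Poi(\nu)$ variable and keep that many observations of batch $k$, or the whole batch if it is too short. Call the resulting counts $Y_{k,x}$. Some batch is too short with probability at most
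\begin{equation}\label{eq:couple}
K_0\,\Pr(\Poi(\nu)>n)\le e^n(e/20)^{n+1}\le1/8 .
\end{equation}
Outside this event, the $Y_{k,x}$ coincide with independent $\Poi(\nu p_k(x))$ variables. For an intensity $\mu>0$, the \emph{tail profile} of $q$ is the sequence
\[
T_q^\mu(j)=\sum_{x\in\cX}\Pr\big(\Poi(\mu q(x))>j\big),\qquad j=0,1,2,\dots
\]
One batch gives an unbiased estimate of $T_q^\nu$. If $r$ batches shared a labeling, we could add their counts and estimate the sharper profile $T_q^{r\nu}$.

\paragraph{Warming-up: Aligning two batches.}
Fix a bounded function $f$ and let $u_x=\E f(\Poi(\nu q(x)))$. The natural estimate of $\sum_xu_x^2$ needs two independent counts of the \emph{same} letter, which seems to require a matching. However,
\[
\sum_xu_x^2=\Big(\sum_xu_x\Big)^2-\sum_{x\ne x'}u_xu_{x'} .
\]
The first term on the right is estimated by $\sum_xf(Y_{1,x})\cdot\sum_xf(Y_{2,x})$, and the second by $\sum_{x\ne x'}f(Y_{1,x})f(Y_{1,x'})$. Neither statistic depends on the labels. So two aligned batches can be imitated at the price of a larger variance, which averaging over many batches removes. We now do the same for $r$ batches.

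\section{Building Confidence Sets Without Matching Letters}\label{sec:algo}

\paragraph{Simulated alignment.}
Let $u_x(t)=\exp(\nu q(x)(e^{\ii t}-1))$ be the characteristic function of one count. The polynomial $\prod_x(1-ze^{\ii tY_{k,x}})$ ignores the labels and has mean $E_t(z)=\prod_x(1-zu_x(t))$. Moreover,
\[
-\log E_t(z)=\sum_{r\ge1}\frac{z^r}{r}\,\phi_r(t),\qquad \phi_r(t)=\sum_xu_x(t)^r .
\]
Since $u_x^r$ is the characteristic function of $\Poi(r\nu q(x))$, we have
\begin{equation}\label{eq:gen}
\sum_{j\ge0}T_q^{r\nu}(j)\,e^{\ii jt}=\frac{d-\phi_r(t)}{1-e^{\ii t}} .
\end{equation}
Algorithm~\ref{alg:align} averages the polynomials first and takes the logarithm afterwards. For $r=1$ it simply pools the counts.

\begin{algorithm}[ht]
\caption{Simulate $r$ aligned batches}\label{alg:align}
\begin{algorithmic}[1]
\REQUIRE Counts $(Y_{k,x})_{k\le K_0,\,x\in\cX}$, integer $1\le r\le m$.
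\IF{$r=1$}
\STATE Let $\hat T(j)=K_0^{-1}\#\{(k,x):Y_{k,x}>j\}$ for $j\ge0$.
\STATE \textbf{Return} a minimizer $\hat q$ of $\|T_{q'}^\nu-\hat T\|_1$ over $q'\in\cP(\cX)$.
\ELSE
\STATE Let $\bar E_t(z)=K_0^{-1}\sum_k\prod_x(1-ze^{\ii tY_{k,x}})$.
\STATE Let $\hat\phi(t)$ be the coefficient of $z^r$ in the formal series $-r\log\bar E_t(z)$, projected onto the disc $\{|w|\le d\}$.
\STATE Let $\hat T(j)=\Re\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d-\hat\phi(t)}{1-e^{\ii t}}e^{-\ii jt}\,dt$ for $j\ge0$.
\STATE \textbf{Return} a minimizer $\hat q$ of $\|T_{q'}^{r\nu}-\hat T\|_2$ over $q'\in\cP(\cX)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Alignment]\label{lem:align}
If the $Y_{k,x}$ are independent $\Poi(\nu p_k(x))$ variables and $2\le r\le m$, then
\[
\E\|\hat T-T_q^{r\nu}\|_2^2\le C\,\frac{d^2}{K_0}\Big(\frac{16em}{r}\Big)^r\sqrt{d\nu}.
\]
\end{lemma}

Thus, up to a polynomial factor in $d$, it takes $(Cm/r)^r$ unaligned batches to imitate $r$ aligned ones.

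\paragraph{Exponentially many batches.}
When $n\ge d$, the polynomial $P_q(z)=\prod_x(z-q(x))$ has an unbiased estimate from a single batch. Algorithm~\ref{alg:poly} uses it when $K$ is very large, and compares polynomials on a line slightly above their roots.

\begin{algorithm}[ht]
\caption{Fit the polynomial of the masses (for $n\ge d$)}\label{alg:poly}
\begin{algorithmic}[1]
\REQUIRE Count vectors $N_k=(N_{k,x})_{x\in\cX}$ for $k\le K$.
\STATE Let $\bar P(z)=K^{-1}\sum_k\sum_{j=0}^d(-1)^jz^{d-j}\es_j(N_k)/(n)_j$ and $\eta=e^4K^{-1/(2d)}/\sqrt{dn}$.
\STATE Let $\mathcal C=\big\{q'\in\cP(\cX):\int_\R|(\bar P/P_{q'})(s+\ii\eta)-1|^2\,ds\le4\pi\eta e^{-6d}\big\}$.
\STATE \textbf{Return} any $\hat q\in\mathcal C$, or an arbitrary distribution if $\mathcal C$ is empty.
\end{algorithmic}
\end{algorithm}

\section{The Statistical Limits of Permutation Equivalence}\label{sec:stat}

Recall that $m=\min(d,n)$, and define
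\[
L=\log\Big(eK\Big(1+\frac{d^3}{n}\Big)\Big),\qquad
\ell=\min(L,m),\qquad
\Lambda=\min\Big(\ell,\log\frac{em}{\ell}\Big),\qquad
\gamma=\begin{cases}K^{-1/(2d)}&\text{if }d\le n,\\1&\text{if }d>n.\end{cases}
\]
Note that $1\le\Lambda\le\ell$.

\begin{theorem}[Minimax radius]\label{thm:main}
There are universal constants $0<c<C$ such that, for all $d\ge2$, $n\ge1$ and $K\ge1$,
\[
c\,\psi(d,n,K)\le\rho(d,n,K)\le C\,\psi(d,n,K),
\qquad\text{where}\quad
\psi(d,n,K)=\gamma\,\min\Big\{1,\ \frac1\ell\sqrt{\frac{d\Lambda}{n}}\Big\}.
\]
The upper bound is attained by Algorithm~\ref{alg:poly} if $d\le n$ and $K\ge e^{7d}$, and otherwise by Algorithm~\ref{alg:align} with $r=\max(1,\lfloor\ell/(400\Lambda)\rfloor)$.
\end{theorem}

If $d>n^3$, then $\psi=1$ whatever $K$ is. If $d\le n^3$, the theorem reads as follows, with each entry capped at $1$.
\begin{center}
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|l|c|}
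\hline
Regime & Order of $\rho(d,n,K)$\\\hline
$K\le m$ & $\sqrt{d/(nL)}$\\\hline
$m\le K\le e^m$ & $\displaystyle\sqrt{\frac dn}\;\frac{\sqrt{\log(em/\log K)}}{\log K}$\\\hline
$K\ge e^m$ and $d\le n$ & $K^{-1/(2d)}/\sqrt{dn}$\\\hline
$K\ge e^m$ and $d>n$ & $\sqrt{d/n^3}$\\\hline
\end{tabular}
\end{center}
At $K=1$ the first line agrees with \cite{HJW}. In the second line two gains multiply. Alignment increases the intensity by a factor $r\asymp\ell/\Lambda$, and deconvolution is worth a further factor $\ell$ in intensity.

\begin{remark}[Distinct masses]
The lower bound persists if $q$ is required to have distinct masses, as in \cite{MT}. For a fixed estimator and fixed permutations, $\Pr(W(\hat q,q)>\rho)$ is lower semicontinuous in $q$, so a guarantee on a dense set extends to all $q$. Hence the instance-dependent rate $(nK)^{-1/2}$ cannot be made uniform over such $q$ by any method.
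\end{remark}

\paragraph{Impact of the batch size.}
Solving for $n$ gives the trade-off between the number of batches and their size.

\begin{corollary}[From $d/\log d$ to $d^{1/3}$]\label{cor:size}
Fix a sufficiently small $\epsilon>0$. For all $d\ge d_0(\epsilon)$ and all $K$, the least $n$ with $\rho(d,n,K)\le\epsilon$ equals
\[
\frac{d}{\chi^2}\log\frac{ed}{\chi^3},\qquad\text{where }\chi=\min\{\log(dK),\,d^{1/3}\},
\]
up to factors depending only on $\epsilon$.
\end{corollary}

\paragraph{Impact of the confidence level.}
With many batches, the dependence on $\delta$ is also sharp.

\begin{corollary}\label{cor:delta}
Let $0<\delta<1/16$ and $K_\delta=\lfloor K/\lceil8\log(1/\delta)\rceil\rfloor$. If $K_\delta\ge d$, then $\rho_\delta(d,n,K)\asymp\psi(d,n,K_\delta)$.
\end{corollary}

\paragraph{The cost of pooling.}
Call an estimator \emph{pooled} if it sees only the multiset of all $Kd$ counts, and not which counts belong to the same batch. This includes every method that fits a mixing distribution to the overall histogram of counts.

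\begin{theorem}[Pooled estimators]\label{thm:pool}
There is a universal $c_1>0$ with the following property. Suppose that the batch sizes are independent $\Poi(n)$ variables, that $K\ge d^3$, and that $L\le c_1\min(d,\sqrt n)$. Then the minimax radius among pooled estimators is of order
\[
\min\Big\{1,\sqrt{\frac{d}{n\log K}}\Big\},
\]
whereas an unrestricted estimator attains the radius $C\psi(d,n,K)$.
\end{theorem}

For example, let $n=d^2$ and let $\log K$ be a small multiple of $d$. The best pooled radius is then of order $d^{-1}$, while Algorithm~\ref{alg:align} attains $d^{-3/2}$.

\section{Conclusion}

We have determined how well a distribution can be learned from relabeled copies, for every alphabet size, batch size and number of batches. Additional copies help even when no letter can be matched, and they lower the required batch size from $d/\log d$ to $d^{1/3}$. In the worst case the gain is slow in $K$, and the lower bound shows that this cannot be avoided. Our results are statistical: the constants are not optimized, and we do not analyze the running time of the final fitting steps. Sharp rates for batches of very unequal sizes remain open.

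\appendix

\section{Upper Bounds: Proofs}\label{app:upper}

All our statistics are symmetric in the letters of each batch, so we may take $p_k=q$ for every $k$.

Let $\kappa$ be the probability density on $\R$ proportional to $(\sin(s/4)/s)^4$, and put $\kappa_\omega(s)=\omega\kappa(\omega s)$. This kernel is even, has first absolute moment $C/\omega$, and has Fourier transform supported in $[-\omega,\omega]$. Consequently, if $f$ is integrable with total variation $V$, then
\begin{equation}\label{eq:bv}
\|f-f*\kappa_\omega\|_1\le CV/\omega .
\end{equation}
We also use a classical fact \cite[Chapter~6]{Boas}: a function bounded by $1$ on $\R$, with spectrum in $[-\omega,\omega]$, extends to an entire function bounded by $e^{\omega|\Im s|}$.

\begin{lemma}[Inversion]\label{lem:inv}
For all $q,q'\in\cP(\cX)$ and all $\mu,\omega>0$,
\[
W(q,q')\le\frac C\omega\sqrt{\frac d\mu}+\frac{3e^{\omega^2/4}}{\mu}\,\|T_q^\mu-T_{q'}^\mu\|_1 .
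\]
\end{lemma}

\begin{proof}
Let $F=F_{\mu q}-F_{\mu q'}$ and $G=T_q^\mu-T_{q'}^\mu$. Since $\Pr(\Poi(\lambda)>j)=\int_0^\lambda e^{-w}w^j/j!\,dw$, we have
\[
\mu W(q,q')=\int_0^\infty|F|,\qquad G(j)=\int_0^\infty F(w)\,\frac{e^{-w}w^j}{j!}\,dw .
\]
Put $f(s)=\operatorname{sign}F(s^2)$. The function $f*\kappa_\omega$ is even and entire, so it equals $Q(s^2)$ for an entire $Q$ with $|Q(w)|\le e^{\omega|\Im\sqrt w|}$.

Write $e^wQ(w)=\sum_jb_jw^j/j!$. Then $|b_0|\le1$. For $j\ge1$, apply Cauchy's formula on $|w|=j$ and set $y=\sqrt j\,|\sin(t/2)|$. This gives
\[
|b_j|\le\frac{j!\,e^j}{2\pi j^j}\int_{-\pi}^\pi e^{-2y^2+\omega y}\,dt
\le\frac{e\sqrt j}{2\pi}\,e^{\omega^2/4}\int_\R e^{-jt^2/\pi^2}\,dt\le3e^{\omega^2/4}.
\]
As $F$ is bounded with compact support, $\int FQ=\sum_jb_jG(j)\le3e^{\omega^2/4}\|G\|_1$.

The remainder is $\int|F|-\int FQ=\sum_x[D(\mu q(x))-D(\mu q'(x))]$, where
\[
D(\lambda)=\int_0^\lambda\big(f(\sqrt w)-Q(w)\big)\,dw=\int_\R g_\lambda\,(f-f*\kappa_\omega),
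\qquad g_\lambda(s)=|s|\,\mathbf 1\{s^2\le\lambda\}.
\]
Move the convolution onto $g_\lambda$, whose total variation is $4\sqrt\lambda$. Then \eqref{eq:bv} gives $|D(\lambda)|\le C\sqrt\lambda/\omega$. We conclude with $\sum_x\sqrt{q(x)}\le\sqrt d$ and the same bound for $q'$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $v_\lambda(j)=\min\{\Pr(\Poi(\lambda)>j),\Pr(\Poi(\lambda)\le j)\}$. For all $\lambda\ge0$,
\[
\sum_{j\ge0}\sqrt{v_\lambda(j)}\le C\sqrt\lambda,\qquad
\sum_{j\ge0}(j+1)^{1/2}v_\lambda(j)\le C\lambda,\qquad
\sum_{j\ge0}(j+1)^{3/2}v_\lambda(j)\le C\lambda(1+\lambda).
\]
\end{lemma}

\begin{proof}
If $\lambda\le1$, then $v_\lambda(j)\le\lambda/(j+1)!$. If $\lambda\ge1$, then $\E\exp(\pm(\Poi(\lambda)-\lambda)/\sqrt\lambda)\le e$, so $v_\lambda(j)\le\exp(1-|j-\lambda|/\sqrt\lambda)$. Summing these bounds proves the three claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
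Fix $t$ and put $\varrho=\frac12\sqrt{r/m}\le\frac12$ and $V(t)=\sum_x(1-|u_x(t)|^2)$. From $|u_x(t)|^2=\exp(-2\nu q(x)(1-\cos t))$ we get
\[
V(t)\le\min(d,4\nu)\le m,\qquad V(t)\le\sum_x\min\{1,\nu q(x)t^2\}.
\]
For $|z|=\varrho$ we have $|1-zu_x|\ge1/2$ and $\E|1-ze^{\ii tY_{k,x}}|^2=|1-zu_x|^2+\varrho^2(1-|u_x|^2)$. Let $\varepsilon_t=\bar E_t/E_t-1$. Independence across letters and batches yields
\[
\E|\varepsilon_t(z)|^2\le\frac{\exp(4\varrho^2V(t))-1}{K_0}\le\frac{e^rV(t)}{K_0}.
\]

Let $D_t^2$ be the average of $|\varepsilon_t|^2$ over the circle $|z|=\varrho$. The function $\varepsilon_t$ is holomorphic in the unit disc and vanishes at $0$. Cauchy--Schwarz on its Taylor series gives $|\varepsilon_t|\le D_t$ on $|z|\le\varrho/2$.

If $D_t\le1/2$, then $|\log(1+\varepsilon_t)|\le2D_t$ on that smaller disc. By Cauchy's estimate, $|\hat\phi(t)-\phi_r(t)|\le2rD_t(2/\varrho)^r$; the projection does not increase the error because $|\phi_r|\le d$. If $D_t>1/2$, the error is at most $2d\le4dD_t$. Since $r\le d$, the error is at most $4dD_t(2/\varrho)^r$ in both cases, and so
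\[
\E|\hat\phi(t)-\phi_r(t)|^2\le16d^2\Big(\frac{16em}r\Big)^r\frac{V(t)}{K_0}.
\]
Finally, $\int_{-\pi}^\pi V(t)|1-e^{\ii t}|^{-2}dt\le C\sum_x\sqrt{\nu q(x)}\le C\sqrt{d\nu}$. The claim follows from \eqref{eq:gen} and Bessel's inequality.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Since $W\le2$, and $\psi=1$ when $d>n^3$, we may assume $d\le n^3$. Then $d\le m^3$.

Whenever Algorithm~\ref{alg:align} is used, we have $\gamma\ge e^{-7/2}$ and $r\asymp\ell/\Lambda$. Put $\mu=r\nu$ and $G=T_{\hat q}^\mu-T_q^\mu$. Steps 1 and 2 show that, for exactly Poisson counts,
\begin{equation}\label{eq:goal}
\E\|G\|_1\le Ce^{-\ell/6}\sqrt{d\mu}.
\end{equation}
Lemma~\ref{lem:inv} with $\omega^2=\ell/3$ then gives $\E W(\hat q,q)\le C\sqrt{d/(\mu\ell)}\le C\sqrt{d\Lambda/n}/\ell$. Markov's inequality at level $1/8$, together with \eqref{eq:couple}, yields the stated radius. Both steps use the following consequence of the definitions:
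\begin{equation}\label{eq:K0}
eK_0(1+d^3/n)\ge e^\ell .
\end{equation}

\medskip\noindent\textbf{Step 1: Algorithm~\ref{alg:align} with $r=1$.}
Write $\lambda_x=\nu q(x)$. The estimate $\hat T(j)$ is unbiased, with variance at most $K_0^{-1}\sum_xv_{\lambda_x}(j)$. Hence
\[
\E\|G\|_1\le2\,\E\|\hat T-T_q^\nu\|_1\le2K_0^{-1/2}\Sigma,
\qquad\Sigma=\sum_j\Big(\sum_xv_{\lambda_x}(j)\Big)^{1/2}.
\]
Lemma~\ref{lem:tail} gives $\Sigma\le C\sqrt{dn}$. For a second bound, let $H=n^{2/3}$. The letters with $\lambda_x>H$ contribute at most $C\sum_x\lambda_x/\sqrt H\le Cn^{2/3}$. For the other letters, use Cauchy--Schwarz with the weights $w_j=(j+1)^{1/2}+(j+1)^{3/2}/H$. We have $\sum_j1/w_j\le C\sqrt H$, and $\sum_jw_jv_\lambda(j)\le C\lambda$ for $\lambda\le H$. These letters thus contribute at most $CH^{1/4}\sqrt n=Cn^{2/3}$. Therefore
\[
\Sigma\le C\min(\sqrt{dn},n^{2/3})\le C\sqrt{dn}\,(1+d^3/n)^{-1/6},
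\]
and \eqref{eq:goal} follows from \eqref{eq:K0}.

\medskip\noindent\textbf{Step 2: Algorithm~\ref{alg:align} with $r\ge2$.}
Here $\ell\ge400\Lambda$, so $\Lambda=\log(em/\ell)$ and $\ell\ge400$. Let $\epsilon_0=(1+\log400)/400<1/46$. Then $\log m\le\Lambda+\log\ell\le\epsilon_0\ell$. Using $d\le m^3$ and \eqref{eq:K0}, we obtain
\[
\log d^2\le6\epsilon_0\ell,\qquad\log K_0\ge\ell-2-9\log m\ge(1-11\epsilon_0)\ell .
\]
Since $\ell/(800\Lambda)\le r\le\ell/(400\Lambda)$, we also have
\[
r\log\frac{16em}{r}\le\frac{\ell}{400\Lambda}\big(\log12800+\log\Lambda+\Lambda\big)\le6\epsilon_0\ell .
\]
By Lemma~\ref{lem:align}, $\E\|G\|_2^2\le4\,\E\|\hat T-T_q^\mu\|_2^2\le Ce^{-\ell/2}\sqrt{d\mu}$.

To pass from $\ell_2$ to $\ell_1$, we use that $G(j)$ is close to an integer for most $j$. For real $g$ and $0<\tau\le1/2$,
\[
|g|\le g^2/\tau+\sqrt{\tau\operatorname{dist}(g,\mathbb Z)},
\]
as one sees by treating $|g|>\tau$ and $|g|\le\tau$ separately. Moreover,
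\[
\operatorname{dist}(G(j),\mathbb Z)\le\sum_x\big(v_{\mu q(x)}(j)+v_{\mu\hat q(x)}(j)\big).
\]
Lemma~\ref{lem:tail} therefore gives $\|G\|_1\le\|G\|_2^2/\tau+C\sqrt{\tau d\mu}$. The choice $\tau=e^{-\ell/3}$ proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 3: Coverage of Algorithm~\ref{alg:poly}.}
Now $d\le n$ and $K\ge e^{7d}$, so $\ell=d$, $\Lambda=1$ and $\eta=e^4\psi$. Let $\hat P$ be the summand of $\bar P$ computed from one batch $X_1,\dots,X_n$. It equals the average of $\prod_x(z-\mathbf 1\{X_{\iota(x)}=x\})$ over all injections $\iota:\cX\to\{1,\dots,n\}$. Expanding each indicator around its mean gives, for non-real $z$,
\[
\frac{\hat P(z)}{P_q(z)}-1=\sum_{\substack{I\subseteq\{1,\dots,n\}\\1\le|I|\le d}}\frac{(-1)^{|I|}}{(n)_{|I|}}Z_I,
\qquad
Z_I=\sum_{(x_i)_{i\in I}\text{ distinct}}\ \prod_{i\in I}\frac{\mathbf 1\{X_i=x_i\}-q(x_i)}{z-q(x_i)} .
\]
The $Z_I$ are centered and pairwise orthogonal. Each is obtained from
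\[
\mathbf 1\{(X_i)_{i\in I}\text{ distinct}\}\prod_{i\in I}(z-q(X_i))^{-1}
\]
by centering in every variable, which is an orthogonal projection. Thus $\E|Z_I|^2\le j!\,\es_j(y)$, where $j=|I|$ and $y_x=q(x)/|z-q(x)|^2$. Since $(n)_j\ge(n/e)^j$,
\[
\E\Big|\frac{\hat P(z)}{P_q(z)}-1\Big|^2\le\sum_{j=1}^d\frac{\es_j(y)}{(n)_j}
\le\sum_{\emptyset\ne S\subseteq\cX}\ \prod_{x\in S}\frac{e\,q(x)}{n|z-q(x)|^2}.
\]
On the line $\Im z=\eta$, the product $\prod_{x\in S}|z-q(x)|^{-2}$ has integral at most $\pi\eta^{1-2|S|}$. Averaging over the batches and using the AM--GM inequality, we get
\[
\E\int_\R\Big|\frac{\bar P}{P_q}(s+\ii\eta)-1\Big|^2ds
\le\frac{\pi\eta}K\Big(1+\frac e{dn\eta^2}\Big)^d
=\pi\eta\,(K^{-1/d}+e^{-7})^d\le\pi\eta e^{-6d}.
\]
By Markov's inequality, $q\in\mathcal C$ with probability at least $3/4$.

\medskip\noindent\textbf{Step 4: Diameter of $\mathcal C$.}
Let $q,q'\in\mathcal C$, and put $g=\bar P/P_q-1$ and $g'=\bar P/P_{q'}-1$. These rational functions have real poles and vanish at infinity, so they belong to the Hardy space $H^2$ of the half-plane $\Im z>\eta$. In that space, $L^2$ norms on horizontal lines decrease with the height, and $|g(z)|^2\le\|g\|^2/(4\pi(\Im z-\eta))$, where $\|g\|$ is the $L^2$ norm on the boundary. Hence $|g|,|g'|\le e^{-3d}\le1/2$ on $\Im z\ge2\eta$.

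Let $F=F_q-F_{q'}$. On $\Im z\ge2\eta$ we have
\[
\int_\R\frac{F(t)}{t-z}\,dt=\log(1+g'(z))-\log(1+g(z)),
\]
because both sides are logarithms of $P_q/P_{q'}$ that vanish at infinity. On the line $\Im z=2\eta$, the right side has squared $L^2$ norm at most $C\eta e^{-6d}$. The imaginary part of the left side is $\pi$ times the convolution of $F$ with the Poisson kernel at height $2\eta$. By Plancherel's identity,
\[
\int_\R|\widehat F(\xi)|^2e^{-4\eta|\xi|}\,d\xi\le C\eta e^{-6d}.
\]
Take $\omega=d/\eta$. Then $\|F*\kappa_\omega\|_2^2\le C\eta$. As $F$ has total variation at most $2d$, \eqref{eq:bv} gives $\|F-F*\kappa_\omega\|_1\le C\eta$. Finally, $F$ is integer-valued, so the set $\{F\ne0\}$ has measure at most $W=W(q,q')$. Integrating $|F|$ over this set gives $W\le C\eta+C\sqrt{W\eta}$, and hence $W\le C\eta$.
\end{proof}

\section{Lower Bounds: Proofs}\label{app:lower}

Draw the permutations independently and uniformly, and let $\bP_q$ be the resulting law of one batch. An estimator that is valid for all permutations is valid under $\bP_q^{\otimes K}$. We will repeatedly use that a symmetric polynomial of degree at most $h$ is determined by the power sums of orders $1,\dots,h$.

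\begin{lemma}[Assouad's argument]\label{lem:assouad}
Let $(q_\alpha)_{\alpha\in\{0,1\}^J}$ satisfy $W(q_\alpha,q_{\alpha'})=\Delta\,\Ham(\alpha,\alpha')$, where $\Ham$ is the Hamming distance. If $\TV(\bP_{q_\alpha}^{\otimes K},\bP_{q_{\alpha'}}^{\otimes K})\le1/8$ whenever $\Ham(\alpha,\alpha')=1$, then $\rho(d,n,K)\ge J\Delta/16$.
\end{lemma}

\begin{proof}
Draw $\alpha$ uniformly and let $q_{\hat\alpha}$ be closest to $\hat q$. Then $\Delta\,\Ham(\hat\alpha,\alpha)\le2W(\hat q,q_\alpha)$. Each coordinate of $\hat\alpha$ is wrong with probability at least $7/16$. If $W(\hat q,q_\alpha)\le J\Delta/16$ held with probability $3/4$, we would have $\E\,\Ham(\hat\alpha,\alpha)\le J/8+J/4<7J/16$, a contradiction.
\end{proof}

\paragraph{Vectors with equal power sums.}
The masses of a distribution have integer multiplicities, so moment-matching measures with real weights do not suffice. The next lemma controls both the length and the sum of two matching vectors.

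\begin{lemma}[Blocks]\label{lem:block}
There is a universal integer $C_1\ge1$ such that, for all integers $1\le\beta\le h$, there are $a,b\in[0,1]^{C_1h\beta^2}$ with equal power sums of orders $1,\dots,h$ and with
\[
\sum_ia_i=\sum_ib_i\le C_1h,\qquad W(a,b)\ge\beta .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Real weights.}
For $0\le j\le4h$, let $x_j=\sin^2(j\pi/(8h))$. Let $c_0=c_{4h}=1/2$, and $c_j=1$ otherwise. By discrete orthogonality of cosines, $\sum_jc_j(-1)^jP(x_j)=0$ for every polynomial $P$ of degree less than $4h$. The formula
\[
A(\sin^2\vartheta)=\Big(\frac{\sin\beta\vartheta}{\beta\sin\vartheta}\Big)^4
\]
defines a polynomial $A$ of degree $2\beta-2$. Set $w_j=C_0\beta^3c_j(-1)^jA(x_j)$, with $C_0$ chosen below. Then $\sum_jw_jx_j^k=0$ for $0\le k\le h$. From $0\le A(x_j)\le\min\{1,(4h/(\beta j))^4\}$ and $x_j\le(j/h)^2$ we get
\begin{equation}\label{eq:weights}
\sum_j|w_j|\le CC_0h\beta^2,\qquad\sum_j|w_j|x_j\le CC_0h .
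\end{equation}

Let $\Phi(t)=\sum_{j:\,x_j>t}w_j$. It vanishes outside $[0,1)$ and is orthogonal to all polynomials of degree less than $h$. For $1\le j\le2h/\beta$ we have $A(x_j)\ge(2/\pi)^4$, and both gaps adjacent to $x_j$ have length at least $cj/h^2$. On one of these two gaps, $|\Phi|\ge|w_j|/2$. Each gap is counted at most twice, so
\[
\int|\Phi|\ge cC_0\beta^3\sum_{1\le j\le2h/\beta}\frac j{h^2}\ge2\beta
\]
for a large enough universal $C_0$.

\medskip\noindent\textbf{Step 2: Rounding without changing the moments.}
The set of vectors $(\int_0^1t^kf(t)\,dt)_{0\le k\le h}$, over measurable $f:[0,1]\to[0,1]$, is compact and convex. Among its points that share the moments of orders $0,\dots,h-1$ of $\Phi-\lfloor\Phi\rfloor$, choose one with the largest last coordinate, and let $f$ represent it. This point lies on the boundary. A supporting hyperplane gives a nonzero polynomial $P$ of degree at most $h$ such that $f$ maximizes $\int_0^1Pf$. Hence $f=\mathbf 1\{P>0\}$ almost everywhere. Extended by zero outside $[0,1)$, its right-continuous version has at most $h+2$ unit jumps.

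The step function $\tilde\Phi=\lfloor\Phi\rfloor+f$ is integer-valued, is orthogonal to polynomials of degree less than $h$, and satisfies $|\tilde\Phi-\Phi|\le1$. Let $a$ list the locations of its downward jumps and $b$ those of its upward jumps, with multiplicities. These lists have equal length, and $F_a-F_b=\tilde\Phi$. Therefore
\[
\sum_i(a_i^k-b_i^k)=\int kt^{k-1}\tilde\Phi(t)\,dt=0\quad(1\le k\le h),
\qquad W(a,b)\ge2\beta-1\ge\beta .
\]
The jump of $\lfloor\Phi\rfloor$ at $x_j$ has size at most $|w_j|+1$. So the length and the sum of $a$ exceed the respective bounds in \eqref{eq:weights} by at most $5h+3$. Pad both lists with zeros to finish.
\end{proof}

\paragraph{An algebra of unlabeled counts.}
Let $\mathcal B$ be the commutative Banach algebra of complex power series in variables $y_0,y_1,\dots$ with summable coefficients, normed by the sum of their absolute values. We identify a monomial with a finite multiset of counts. Laws of random multisets are then elements of norm $1$, and independent union is multiplication. The $\mathcal B$-valued function
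\[
\pp(w)=e^{-w}\sum_{j\ge0}\frac{w^j}{j!}\,y_j,\qquad\|\pp(w)\|=e^{|w|-\Re w},
\]
is entire. The multiset of counts in a batch of size $\Poi(n)$ has law $\Pi(q)=\prod_x\pp(nq(x))$. We claim that
\begin{equation}\label{eq:depoi}
\TV(\bP_q,\bP_{q'})\le\|\Pi(q)-\Pi(q')\| .
\end{equation}
Let $\tau_N$ be the left side for batch size $N$; it is nondecreasing in $N$. Given its multiset of counts, a batch is uniform over the compatible sequences. So $\tau_N$ is also the distance between the laws of these multisets. A multiset of counts determines $N$, whence $\|\Pi(q)-\Pi(q')\|=2\sum_N\Pr(\Poi(n)=N)\tau_N$. This is at least $\tau_n$, because $n$ is a median of $\Poi(n)$.

The next lemma shows that a crowd of identical letters widens the window in which two matching blocks are indistinguishable. It is the source of the factor $\sqrt\Lambda$ in the lower bound.

\begin{lemma}[Hiding a block in a crowd]\label{lem:crowd}
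Let $a,b$ be as in Lemma~\ref{lem:block}, and put $\theta=3^{-3C_1}/e$. Let $\lambda\ge0$, $R>0$ and an integer $M\ge1$ satisfy $8R^2\le(\lambda+R)\log(M+1)$. Then
\[
\Big\|\pp(\lambda+R)^{3C_1hM}\Big(\prod_i\pp(\lambda+\theta Ra_i)-\prod_i\pp(\lambda+\theta Rb_i)\Big)\Big\|\le e^{-h}.
\]
\end{lemma}

\begin{proof}
Put $\lambda'=\lambda+R$, $B=\pp(\lambda')^M$ and $\xi=2R^2/\lambda'$. The hypothesis says that $e^{2\xi}\le\sqrt{M+1}$. We use the Schwarz lemma for Banach-valued functions, which follows from the scalar case by applying linear functionals.

\medskip\noindent\textbf{Step 1: One letter.}
For $w\in\mathbb C$, let $g(j)=e^{\lambda'-w}(w/\lambda')^j$. Under $\Poi(\lambda')$ we have $\E g=1$ and $\E|g|^2=\exp(|w-\lambda'|^2/\lambda')$. Consider the complex measure with density $(M+1)^{-1}\sum_{i=0}^M(g(j_i)-1)$ with respect to $\Poi(\lambda')^{\otimes(M+1)}$. Forgetting the order of the coordinates maps it to $(\pp(w)-\pp(\lambda'))B$. By Cauchy--Schwarz,
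\begin{equation}\label{eq:shuffle}
\|(\pp(w)-\pp(\lambda'))B\|\le\frac{\exp(|w-\lambda'|^2/(2\lambda'))}{\sqrt{M+1}} .
\end{equation}
For $|\zeta|\le R$, applying this at $w=\lambda+\zeta$ and $w=\lambda$ bounds $\|(\pp(\lambda+\zeta)-\pp(\lambda))B\|$ by $2e^\xi/\sqrt{M+1}$. This function of $\zeta$ vanishes at $0$. So the Schwarz lemma gives, for $t\in[0,1]$ and $|\zeta|\le R$,
\begin{equation}\label{eq:one}
\|(\pp(\lambda+t\zeta)-\pp(\lambda))B\|\le\frac{2te^\xi}{\sqrt{M+1}} .
\end{equation}
The function $w\mapsto|w|-\Re w$ is convex, vanishes at $\lambda$, and is at most $|w-\lambda'|^2/(2\lambda')$. Hence we also have
\begin{equation}\label{eq:norm}
\|\pp(\lambda+t\zeta)\|\le e^{t\xi}.
\end{equation}

\medskip\noindent\textbf{Step 2: A block.}
Let $I$ be a set of indices with $\sum_{i\in I}a_i\le1$. Replace the factors $\pp(\lambda+\zeta a_i)$ by $\pp(\lambda)$ one at a time. By \eqref{eq:one} and \eqref{eq:norm},
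\[
\Big\|B\prod_{i\in I}\pp(\lambda+\zeta a_i)\Big\|\le1+\frac{2e^{2\xi}}{\sqrt{M+1}}\le3
\qquad(|\zeta|\le R).
\]
Starting from singletons, repeatedly merge two sets whose sums are both at most $1/2$. This partitions the indices into at most $2C_1h+1\le3C_1h$ sets of sum at most $1$. Give each set its own factor $B$, and argue in the same way for $b$. The entire function
\[
\Psi(\zeta)=B^{3C_1h}\Big(\prod_i\pp(\lambda+\zeta a_i)-\prod_i\pp(\lambda+\zeta b_i)\Big)
\]
then has norm at most $2\cdot3^{3C_1h}$ on $|\zeta|\le R$.

The coefficient of $\zeta^k$ in $\prod_i\pp(\lambda+\zeta a_i)$ is a symmetric polynomial of degree $k$ in $a$, with coefficients in $\mathcal B$. So $\Psi$ has a zero of order at least $h+1$ at $0$. The Schwarz lemma gives $\|\Psi(\theta R)\|\le2\cdot3^{3C_1h}\theta^{h+1}\le e^{-h}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $c_*\in(0,1)$ be a small universal constant. Steps 1 and 2 treat the case $L\le c_*m$, in which $\ell=L$. Steps 3 and 4 treat the case $L>c_*m$, in which $\ell\asymp m$ and $\Lambda\asymp1$.

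\medskip\noindent\textbf{Step 1: A family of clusters.}
Put $h=\lceil5L\rceil$ and $D=4C_1h$. Take integers $J,M\ge1$ and $1\le\beta\le h$, and reals $\lambda\ge0$ and $R>0$. Write $\lambda_j=\lambda+(j-1)R$. Suppose that
\begin{equation}\label{eq:cond}
DJM\beta^2\le\frac d2,\qquad
DJM(\beta^2\lambda_J+R)\le n,\qquad
8R^2\le(\lambda+R)\log(M+1),\qquad
M\le2e^L .
\end{equation}
Let $a,b$ come from Lemma~\ref{lem:block}. For $\alpha\in\{0,1\}^J$, form a list with $J$ clusters. Cluster $j$ contains $3C_1hM$ entries equal to $\lambda_j+R$. It also contains $M$ copies of the block $(\lambda_j+\theta Ra_i)_i$ if $\alpha_j=0$, and $M$ copies of $(\lambda_j+\theta Rb_i)_i$ if $\alpha_j=1$.

By the first two conditions, the list has at most $d-1$ entries and sum at most $n$. Its sum does not depend on $\alpha$. Divide by $n$, add one entry carrying the missing mass, and pad with zeros. This defines $q_\alpha\in\cP(\cX)$.

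The blocks of different clusters lie in disjoint intervals. So \eqref{eq:W} gives $W(q_\alpha,q_{\alpha'})=\Delta\,\Ham(\alpha,\alpha')$ with $\Delta\ge\theta MR\beta/n$. For neighbors $\alpha,\alpha'$, exchange the $M$ blocks that differ one at a time. Each exchange costs at most $e^{-h}$ in $\mathcal B$, by Lemma~\ref{lem:crowd} and because all other factors have norm $1$. Using \eqref{eq:depoi} and $K\le e^{L-1}$, we obtain
\begin{equation}\label{eq:tvsmall}
K\,\TV(\bP_{q_\alpha},\bP_{q_{\alpha'}})\le KMe^{-h}\le2e^{-1-3L}\le1/8 .
\end{equation}
Lemma~\ref{lem:assouad} now yields $\rho\ge cJMR\beta/n$.

\medskip\noindent\textbf{Step 2: Choice of parameters.}
Let $t=m/L\ge1/c_*$. We have $\Lambda\le\log(et)$ and $D\le24C_1L$. For small enough $c_*$, this implies
\begin{equation}\label{eq:room}
\frac m{2D\Lambda}\ge\frac t{48C_1\log(et)}\ge\sqrt{et}\ge e^{\Lambda/2}.
\end{equation}

\emph{Case 1: $d\Lambda\ge n$.} Take
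\[
J=1,\quad\lambda=0,\quad R=\frac\Lambda{16},\quad
M=\Big\lfloor\frac n{2D\Lambda}\Big\rfloor,\quad
\beta=\min\big\{h,\lfloor\sqrt{d\Lambda/n}\rfloor\big\}.
\]
The first two conditions in \eqref{eq:cond} are immediate. The third, and $M\ge1$, follow from \eqref{eq:room}. For the fourth, note that $\Lambda^3\le\log^3(en)\le4n$. Thus $d^3/n\ge n^2/\Lambda^3\ge n/4$, and so $M\le n\le2e^L$. We obtain $\rho\ge c\beta/h\ge c\psi$.

\emph{Case 2: $d\Lambda<n$.} Let $U=\lfloor d/(2D)\rfloor$ and take
\[
\beta=1,\quad\lambda=\frac nd,\quad R=\frac{\sqrt{\lambda\Lambda}}4,\quad
M=\min\{U,\lceil e^L\rceil\},\quad J=\lfloor U/M\rfloor .
\]
By \eqref{eq:room} and $\Lambda\le L$, we have $M\ge1$ and $M+1\ge e^{\Lambda/2}$. So the first, third and fourth conditions hold. The second holds provided that $JR\le\lambda$. This is clear if $J=1$, since $\Lambda<\lambda$. If $J>1$, then $J\le de^{-L}$, and
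\[
JR/\lambda\le e^{-L}\sqrt{\Lambda d^3/n}\le\sqrt{Le^{-L}}\le1 .
\]
Since $JM\ge U/2\ge cd/L$, we obtain $\rho\ge c\sqrt{d\Lambda/n}/L\ge c\psi$.

\medskip\noindent\textbf{Step 3: Many batches and $d\le n$.}
We must show that $\rho\ge cK^{-1/(2d)}/\sqrt{dn}$. Identify $\cX$ with $\{0,\dots,d-1\}$ and consider the Chebyshev pair
\[
a_x=\cos\frac{2\pi x}d,\qquad b_x=\cos\frac{(2x+1)\pi}d .
\]
These vectors sum to zero and have equal power sums of orders less than $d$. Their values interlace, with multiplicity two except at $\pm1$. So $|F_a-F_b|=1$ on $(-1,1)$, and $W(a,b)=2$.

For $\zeta\in\mathbb C$, let $f_a(\zeta)$ be the function on $\cX^n$ obtained by averaging $\prod_{i\le n}(1+\zeta a_{\sigma(x_i)})$ over all permutations $\sigma$. Define $f_b$ likewise. For $\zeta\in[0,1/2]$, these are the densities of $\bP_q$ and $\bP_{q'}$ with respect to the uniform law, where $q=(1+\zeta a)/d$ and $q'=(1+\zeta b)/d$.

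In $L^2$ of the uniform law, both functions have norm at most $(1+|\zeta|^2)^{n/2}\le e^{d/2}$ when $|\zeta|\le\sqrt{d/n}$. Their difference has a zero of order at least $d$ at $\zeta=0$. Take $\zeta=t\sqrt{d/n}$ with $t=K^{-1/(2d)}/(4e)$. The Schwarz lemma gives $\|f_a(\zeta)-f_b(\zeta)\|_2\le2e^{d/2}t^d$.

By Jensen's inequality and the bound $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $f_b(\zeta)\ge e^{-n\zeta^2}\ge e^{-d}$ pointwise. Consequently,
\begin{equation}\label{eq:chi}
\chi^2(\bP_q\,\|\,\bP_{q'})\le4e^{2d}t^{2d}\le\frac1{64K}.
\end{equation}
The $K$-fold products thus have Kullback--Leibler divergence at most $1/64$, and total variation distance at most $1/8$ by Pinsker's inequality. Since $W(q,q')=2\zeta/d$, Lemma~\ref{lem:assouad} with $J=1$ gives the claim.

\medskip\noindent\textbf{Step 4: Many batches and $d>n$.}
We must show that $\rho\ge c\min(1,\sqrt{d/n^3})$. Every probability under $\bP_q$ is a symmetric polynomial of degree $n$ in $q$. It therefore suffices to find $q,q'$ at this distance with equal power sums of orders $1,\dots,n$, since then $\bP_q=\bP_{q'}$.

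If $d>C_1n$, apply Lemma~\ref{lem:block} with $h=n$ and $\beta=\min\{n,\lfloor\sqrt{(d-1)/(C_1n)}\rfloor\}$. Divide both vectors by $C_1n$, add one entry for the missing mass, and pad with zeros. The distance is at least $\beta/(C_1n)$, as required. If $n<d\le C_1n$, use the pair of Step~3 on $n+1$ letters with $\zeta=1/2$. Its distance is $1/(n+1)\ge c\sqrt{d/n^3}$.
\end{proof}

\section{Batch Size, Confidence Level and Pooling: Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Let $L_0=\log(dK)$. For $n<d$ we have $L\asymp L_0$ and $\Lambda=\log(en/\ell)$. Hence $\psi^2\asymp\min(1,d/g(n))$, where
\[
g(n)=n^3\quad\text{for }n\le L_0,\qquad
g(n)=\frac{nL_0^2}{\log(en/L_0)}\quad\text{for }n\ge L_0 .
\]
Let $n_0$ be the claimed value. If $L_0\ge d^{1/3}$, then $n_0=d^{1/3}$ and $g(n_0)=d$. Otherwise $n_0=L_0u\log(eu)$ with $u=d/L_0^3\ge1$, and again $g(n_0)\asymp d$.

For $t\ge1$ we have $g(tn)\ge g(n)\,t/\log(et)$. Also, $n_0\to\infty$ and $n_0=O(d/\log d)$ as $d\to\infty$, uniformly in $K$. For small $\epsilon$ and large $d$, Theorem~\ref{thm:main} therefore gives $\rho>\epsilon$ for all $n\le n_0$, and $\rho\le\epsilon$ for $n=\lceil tn_0\rceil$ with $t$ depending only on $\epsilon$.
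\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:delta}]
Form $\lceil8\log(1/\delta)\rceil$ groups of $K_\delta$ batches. From each, compute an estimate with radius $\rho'=C\psi(d,n,K_\delta)$ at level $1/4$. By Hoeffding's inequality, more than half of the estimates are within $\rho'$ of $q$ with probability at least $1-\delta$. On this event, some estimate is within $2\rho'$ of more than half of them, and any such estimate is within $3\rho'$ of $q$.

For the lower bound, apply the constructions of Appendix~\ref{app:lower} with $K'=18K_\delta$ in place of $K$. Since $K'\ge d$, all of them have $J=1$. They give two distributions at distance at least $c\psi(d,n,K')\asymp\psi(d,n,K_\delta)$. By \eqref{eq:tvsmall}, \eqref{eq:chi} or Step~4, the one-batch laws have Hellinger affinity at least $1-1/(8K')$. Moreover $K\le K'\log(1/\delta)$. By Le Cam's inequality, every test based on $K$ batches errs under one of the two hypotheses with probability at least
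\[
\frac14\Big(1-\frac1{8K'}\Big)^{2K}\ge\frac14e^{-K/(2K')}\ge\frac{\sqrt\delta}4>\delta .
\]
So $\rho_\delta$ is at least half the distance between the two distributions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
For small $c_1$, the hypotheses give $n\ge6$, $K\ge8$, $\ell=L$ and $K_0=K$. They also give $K\le e^L\le eK(1+K/n)\le K^2$, so $L\asymp\log K$.

Thinning each count with probability $1/20$ produces exactly Poisson counts $Y_{k,x}$, and can be done on the pooled multiset. Algorithm~\ref{alg:align} with $r=1$ is pooled. Step~1 of Appendix~\ref{app:upper} holds for all parameters, so with Lemma~\ref{lem:inv} it gives the radius $C\sqrt{d/(nL)}$. With $r$ as in Theorem~\ref{thm:main}, the same algorithm gives the radius $C\psi$.

For the lower bound, the pooled multiset has law $\Pi(q)^K$. Use Steps~1 and 2 of the lower bound in Theorem~\ref{thm:main}, with $L$ in place of $\Lambda$ in the case distinction and in the parameters. The hypothesis $L\le c_1\min(d,\sqrt n)$ ensures $M\ge1$. In both cases $M\le d\le e^L$ and $J=1$, and the first, second and fourth conditions in \eqref{eq:cond} hold.

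The crowd in $\Pi(q)^K$ is $K$ times larger than in $\Pi(q)$, so we apply Lemma~\ref{lem:crowd} with $KM$ in place of $M$. Its hypothesis holds because $\log(KM+1)\ge L/2$. Exchanging the $KM$ blocks one at a time gives
\[
\|\Pi(q_0)^K-\Pi(q_1)^K\|\le KMe^{-h}\le1/8 .
\]
The two distributions are at distance at least $cMR\beta/n\ge c\min\{1,\sqrt{d/(nL)}\}$. The argument of Lemma~\ref{lem:assouad}, applied to the pooled observation, completes the proof.
\end{proof}

\end{document}
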